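# Network Tomography via Pairs of Paths

Claude

*Autonomous unpublished manuscript*

***Abstract*—Firooz and Roy showed that $l_1$ minimization stably recovers a delay vector with one large entry when the routing graph is a $(2,d,\epsilon)$-expander with $\epsilon\le 1/4$, or splits into such expanders of different degrees. This paper proves both statements by one short argument, which applies the triangle inequality to at most two path measurements for each link. The argument needs only that the columns of the binary routing matrix are nonzero and distinct, and this condition is also necessary. For a single expander with $\epsilon<1/2$, a few more lines give the error constant $2/(1-2\epsilon)$, which is attained when $\epsilon=1/(2d)$, $d\ge2$.**

## I. Introduction

Network tomography [1] studies the inside of a network through indirect measurements. Delays add along a path, so the end-to-end delays $\mathbf y$ and the link delays $\mathbf x^*$ satisfy $\mathbf y=\mathbf R\mathbf x^*$, where $\mathbf R$ is the binary routing matrix. This system is usually underdetermined. When few links are congested, a natural estimate is a solution of the linear program (LP)

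$$\min\|\mathbf x\|_1\quad\text{s.t.}\quad \mathbf R\mathbf x=\mathbf R\mathbf x^*. \tag{1}$$

The main theorem of Firooz and Roy [2, Theorem 3] concerns one congested link. If the bipartite graph of $\mathbf R$ is a $(2,d,\epsilon)$-expander with $\epsilon\le1/4$, then the error of the LP tends to zero with the total delay of the other links. They extend this to unions of expanders of different degrees [2, Theorem 4]. For a single expander, their journal version [3] bounds the ratio of the error to that total delay by $2(1+2\epsilon)/(1-2\epsilon)$.

The closest earlier work falls into two groups:

- **Null space arguments:** Following Berinde and Indyk [4], the route in [2] passes through an inequality for null vectors of $\mathbf R$ and then a stability theorem. The shortest version we know has three steps. First, expansion bounds the overlap of two columns. Second, averaging the $d$ equations through a link $i$ gives $|w_i|\le\rho\sum_{j\ne i}|w_j|$ for null vectors $\mathbf w$, with $\rho=2\epsilon$. Third, a separate argument converts $\rho<1$ into the error constant $2(1+\rho)/(1-\rho)$ [5, Theorem 4.12]. A bound of Liu and Xia [6, Theorem 2], restated in [7], improves $\rho$ to $\epsilon/(1-\epsilon)$. When degrees differ, however, all paths through one link may share another link. The average then gives only $\rho=1$, and a further argument is needed.

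- **Distinct columns:** Nonzero, distinct columns are known to characterize uniqueness among exactly 1-sparse vectors [8], and identifiability of one failure in Boolean tomography [9]. These facts do not concern the LP. Coherence results such as [10] do concern $l_1$ minimization, but they normalize the columns, which changes the objective of Eq. (1) when degrees differ.

The proofs in [2] and [3] are deferred to a technical report and an appendix, which we have not seen. Our comparison is with their stated chain of results and with the three-step argument above.

The contributions of this paper are the following:

- We prove Theorems 3 and 4 of [2] together from a single inequality, Eq. (5). The proof uses no null space property, no stability theorem and no averaging.
- The same proof shows that the LP stably identifies one congested link exactly when the columns of $\mathbf R$ are nonzero and distinct.
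- For a single expander with $\epsilon<1/2$, summing Eq. (5) over paths gives the constant $2/(1-2\epsilon)$, which implies the bound of [3]. This constant also follows from [5] and [6], so we claim only the direct derivation.

Bounding an $l_1$ norm from below by a combination of measurements is the standard dual certificate idea; see Fuchs [11]. The simplification here is to choose a separate certificate for each link. Each certificate can then be one row of $\mathbf R$ or the difference of two.

### A. Model and definition

Let $N(V,E)$ be a network with links $E=\{1,\dots,n\}$ and a collection $\mathcal P$ of measured paths, each regarded as a set of links. The rows of $\mathbf R$ are the indicator vectors $\mathbf r_P$ of the paths $P\in\mathcal P$. The vector $\mathbf e_i$ is the $i$-th unit vector.

For $\mathbf x^*\in\mathbb R^n$, let $i$ be a link at which $|x_i^*|$ is largest, and write

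$$s=x_i^*,\qquad t=\sum_{j\ne i}|x_j^*|.$$

This notation is kept throughout. No sign condition is placed on $\mathbf x^*$ or on its estimate.

**Definition 1.** *The network is 1-identifiable if $\|\mathbf x-\mathbf x^*\|_1\to0$ as $t\to0$, uniformly over $\mathbf x^*$ and over all solutions $\mathbf x$ of Eq. (1).*

This is the conclusion of [2, Theorem 3]. Since $\mathbf x^*$ is feasible, every solution of Eq. (1) satisfies

$$\mathbf R\mathbf x=\mathbf R\mathbf x^*,\qquad \|\mathbf x\|_1\le\|\mathbf x^*\|_1. \tag{2}$$

Our upper bounds use nothing else about $\mathbf x$.

Section II proves the main theorem and applies it to expanders. Section III tests the error bounds on two families of networks, and Section IV concludes.

## II. Pairs of Paths and Network Identifiability

### A. Routing Matrices with Distinct Columns

Take three links in a line, measured by the paths $P=\{1,2\}$ and $Q=\{2,3\}$, and suppose that only link 1 has a delay, $s$. Every feasible $\mathbf x$ has $x_1+x_2=s$. Links 1 and 2 therefore use up the whole budget $\|\mathbf x\|_1\le|s|$, and $x_3=0$. Subtracting the two measurements gives $x_1-x_3=s$, and for the same reason $x_2=0$. The general proof is this argument with a slack of $2t$.

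**Theorem 1.** *Let $\mathbf R$ be a binary matrix whose columns are nonzero and pairwise distinct, and let $\mathbf x$ satisfy Eq. (2). Then*

$$|x_j-x_j^*|\le2t\quad\text{for every }j\ne i. \tag{3}$$

*Moreover, if some path through $i$ has $L$ links, then*

$$\|\mathbf x-\mathbf x^*\|_1\le(4L-2)\,t. \tag{4}$$

*Proof:* Subtract the small true delays from the estimate by setting $\mathbf z=\mathbf x-(\mathbf x^*-s\mathbf e_i)$. Then $z_j=x_j-x_j^*$ for $j\neq i$, and Eq. (2) gives

$$\mathbf R\mathbf z=s\,\mathbf R\mathbf e_i,\qquad \|\mathbf z\|_1\le\|\mathbf x\|_1+t\le|s|+2t.$$

Let $\mathbf c\in\{-1,0,1\}^n$ be a linear combination of rows of $\mathbf R$ with $c_i=1$. Then $\mathbf c\cdot\mathbf z=s$, so the triangle inequality gives

$$\sum_{k:\,c_k=0}|z_k|\;\le\;\|\mathbf z\|_1-|\mathbf c\cdot\mathbf z|\;\le\;2t. \tag{5}$$

For each $j\ne i$ there is such a $\mathbf c$ with $c_j=0$:

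- If some path $P$ contains $i$ but not $j$, take $\mathbf c=\mathbf r_P$.
- Otherwise, choose any path $P$ through $i$. It also contains $j$. Since the two columns differ, some path $Q$ contains $j$ but not $i$. Take $\mathbf c=\mathbf r_P-\mathbf r_Q$.

This proves Eq. (3).

For Eq. (4), let $P$ be a path through $i$ with $L$ links. The absolute errors outside $P$ total at most $2t$, by Eq. (5) with $\mathbf c=\mathbf r_P$. Those on $P\setminus\{i\}$ total at most $2(L-1)t$, by Eq. (3). The signed errors along $P$ sum to zero, so also $|x_i-x_i^*|\le2(L-1)t$. Adding the three bounds gives Eq. (4). ∎

**Corollary 2.** *A network is 1-identifiable if and only if the columns of its routing matrix are nonzero and pairwise distinct.*

*Proof:* Sufficiency follows from Eq. (4), since $L\le n$. For necessity, take $\mathbf x^*=\mathbf e_i$, so that $t=0$. If column $i$ is zero, the LP returns $\mathbf 0$. If it is nonzero and equals column $j\ne i$, then every feasible vector has norm at least 1, and $\mathbf e_j$ solves the LP. In both cases the error is nonzero. ∎

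### B. Expander Graphs

Let $G(E,\mathcal P,H)$ be the bipartite graph whose edge set $H$ joins each link to the paths containing it. Write $\Gamma(j)$ for the set of paths through link $j$.

**Definition 2.** *The graph $G$ is a $(2,d,\epsilon)$-expander if every link has degree $d\ge1$ and $|\Gamma(j)\cup\Gamma(k)|\ge2(1-\epsilon)d$ for all $j\ne k$.*

Subtracting $|\Gamma(k)|=d$ puts the condition in the form

$$|\Gamma(j)\setminus\Gamma(k)|\ge(1-2\epsilon)d. \tag{6}$$

The next statement contains Theorem 3 of [2] (the case $M=1$) and Theorem 4 of [2], both of which assume $\epsilon\le1/4$. The classes of links are disjoint, as [3, Theorem 2] makes explicit.

**Corollary 3.** *Suppose that $E$ is partitioned into classes $X_1,\dots,X_M$, and that each $X_m$, with all of its edges in $G$, forms a $(2,d_m,\epsilon)$-expander. If the $d_m$ are distinct and $\epsilon<1/2$, then the network is 1-identifiable, and every solution of Eq. (1) satisfies Eqs. (3) and (4). In particular, a 1-sparse $\mathbf x^*$ is the unique solution.*

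*Proof:* No column is zero. Columns in different classes have different sums, and columns in the same class differ by Eq. (6). Apply Theorem 1. ∎

When $M=1$, Eq. (6) always supplies a path through $i$ that misses $j$. Theorem 3 of [2] therefore needs only the first of the two cases in the proof of Theorem 1.

This completes the proof of the identifiability theorems. For a single expander, Eq. (5) also gives a constant independent of path length. We use the familiar fact that, when all columns have the same positive sum, the entries of a null vector sum to zero; see, for example, [12].

**Theorem 4.** *Let $G$ be a $(2,d,\epsilon)$-expander with $0\le\epsilon<1/2$, and let $\mathbf x$ satisfy Eq. (2). Then*

$$\|\mathbf x-\mathbf x^*\|_1\le\frac{2}{1-2\epsilon}\,t. \tag{7}$$

*Proof:* The error $\mathbf w=\mathbf x-\mathbf x^*$ sums to zero on every path. Adding over all paths gives $d\sum_jw_j=0$. Hence $\mathbf w$ also sums to zero on $E$ and on each set $E\setminus P$.

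Let $J$ be one of the sets $\{j:w_j>0\}$ and $\{j:w_j<0\}$ that omits $i$. On any set where $\mathbf w$ sums to zero, $J$ carries half of its $l_1$ mass. So Eq. (5) with $\mathbf c=\mathbf r_P$ gives $\sum_{j\in J\setminus P}|w_j|\le t$ for each $P\in\Gamma(i)$. By Eq. (6), each $j\in J$ is missed by at least $(1-2\epsilon)d$ of these $d$ paths. Therefore

$$(1-2\epsilon)d\cdot\tfrac12\|\mathbf w\|_1\le\sum_{P\in\Gamma(i)}\ \sum_{j\in J\setminus P}|w_j|\le dt.\qquad∎$$

## III. Tightness of the Error Bounds

The two examples in this section are not needed for the proofs above.

### A. Equal Degrees

Fix $d\ge2$. Take a star with links $a_1,\dots,a_d,b_1,\dots,b_d$, and measure the $d^2$ paths $\{a_p,b_q\}$. Each link has degree $d$ and two links share at most one path. Thus $G$ is a $(2,d,\epsilon)$-expander with $\epsilon=1/(2d)$.

Let $\mathbf x^*$ equal $s\ge1$ on $a_1$, one on $a_2,\dots,a_d$, and zero elsewhere, so that $t=d-1$. Form $\mathbf x$ by subtracting one on every $a_p$ and adding one on every $b_q$. This vector is feasible and nonnegative. All feasible vectors have the same coordinate sum, so $\mathbf x$ solves the LP. Its error is

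$$2d=\frac{2t}{1-2\epsilon},$$

and Eq. (7) holds with equality.

For $d=2$ we have $\epsilon=1/4$ and error $4t$. The auxiliary Theorem 2 of [2] prints its constant as $(1+2\epsilon)/(2(1-2\epsilon))$, which equals $3/2$ here and so cannot be correct. The factor 2 belongs in the numerator, as it appears in [3], and Eq. (7) implies that corrected bound.

### B. Different Degrees

Fix $m\ge3$. Take boundary nodes $v_0,\dots,v_{m+1},u$ and one intermediate node $h$. For $1\le k\le m$, the links are

$$a=v_0v_1,\qquad b_k=v_kv_{k+1},\qquad f_k=v_{k+1}h,\qquad g=hu.$$

Measure the paths $P=\{a,b_1,\dots,b_m\}$ and $Q_k=\{b_k,f_k,g\}$. The classes $\{a,f_1,\dots,f_m\}$, $\{b_1,\dots,b_m\}$ and $\{g\}$ have degrees $1$, $2$ and $m$. Each is an expander with $\epsilon=1/4$.

Let $\mathbf x^*$ equal $s\ge m$ on $a$, one on $g$, and zero elsewhere, so that $t=1$. Every feasible vector sums to $s$ on $P$. Its norm is therefore at least $s$, and equality forces it to vanish outside $P$. The only feasible vector vanishing outside $P$ has $x_{b_k}=1$ and $x_a=s-m$. It has norm $s$, so it is the unique solution of the LP. Its error is

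$$2m+1=(2L-1)t,\qquad L=m+1.$$

Hence, for $L\ge4$, Eq. (4) is optimal to within a factor of two, even under the hypotheses of Corollary 3. In particular, no error constant depending only on $\epsilon$ exists when the degrees are allowed to differ.

## IV. Conclusion

With one congested link, the estimation error on any other link is controlled by a single path or by the difference of two paths. This proves the 1-identifiability theorems of Firooz and Roy for equal and unequal degrees at once. In those theorems expansion is needed only to make the columns nonzero and distinct. For a single expander, it also removes the dependence of the error constant on path length.

By Corollary 2, a smallest 1-identifying family of paths is exactly a smallest family that covers every link and separates every pair of links. No claim is made here about two or more congested links.
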